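# OPTIMAL ESTIMATES OF THE DISTRIBUTION OF A HEAVY-TAILED MEAN

Claude

*Autonomous unpublished manuscript*

Suppose that the tails of a density are of Pareto type, with unknown index $\alpha>1$ and relative remainder $O(|x|^{-\alpha\rho})$. For every fixed $\alpha$ and $\rho$ we find the minimax rates for estimating the sampling distributions of the mean and of Student's statistic. When $\rho$ is given, one bootstrap attains all these rates, in total variation and uniformly over compact sets of $\alpha$, so that finite and infinite variance need not be told apart. It replaces the extremes by a fitted Pareto tail, using as many of them as is optimal for estimating $\alpha$. For Student's statistic the optimal error is of order $n^{-\rho/(2\rho+1)}$ when $\alpha\le2$, and it is $o(n^{-1/2})$ if and only if $\alpha>2+1/(2\rho+1)$. When $\rho$ is only known to lie in a compact interval, an adaptive version loses at most a factor $\log\log n$.

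*AMS subject classifications.* Primary 62G09, 62G32; secondary 62C20, 60F05.

*Key words and phrases.* Bootstrap, minimax rate, regular variation, self-normalized sum, stable laws.

## 1. Introduction

This paper determines how accurately the distribution of a heavy-tailed mean can be estimated from the sample. The shape and scale parameters of a Pareto-type tail fix the index and scale of the stable law that attracts the mean, and this is one of the oldest reasons for estimating them. Hall and Welsh (1984, 1985) found the optimal rates for these parameters and showed how to attain them adaptively. Later work on adaptation includes Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025). Inference about the mean, however, requires its distribution at the actual sample size, and that may be far from any limit law.

Let $X_1,\dots,X_n$ be a random sample from $F$, with mean $\mu$. We suppose that on $\{|x|\ge A\}$ there is a density satisfying

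$$|f(\pm x)-p_\pm C\alpha x^{-\alpha-1}|\le Ax^{-\alpha(1+\rho)-1},\qquad x\ge A,\tag{1.1}$$

where $\alpha>1$, $p_\pm\ge0$ and $p_++p_-=1$. Nothing is assumed on $(-A,A)$. In terms of $1/|X|$, this is essentially the model of Hall and Welsh (1984). Our targets are the laws of

$$S_n=\textstyle\sum_i(X_i-\mu)\qquad\text{and}\qquad T_n=S_n\big/\{\sum_i(X_i-\bar X)^2\}^{1/2}.$$

With enough moments and Cramér's condition, the ordinary bootstrap estimates the law of $T_n$ with error $O_p(n^{-1})$ (Hall, 1992). Without a third moment the bootstrap may lose its advantage over the normal approximation (Hall, 1988), and for $\alpha<2$ it is inconsistent (Athreya, 1987). Subsampling restores consistency (Hall and LePage, 1996; Romano and Wolf, 1999), as does fitting a stable law (Cornea-Madeira and Davidson, 2015). Hall and Jing (1998) found that even an optimally tuned subsample bootstrap is generally less accurate than a fitted limit law, and they studied a hybrid of the two.

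Limit laws are themselves poor approximations near $\alpha=2$. The normal approximation to $T_n$ has error of order $1/\log n$ at $\alpha=2$, and of order $n^{1-\alpha/2}$ for $2<\alpha<3$ (Hall and Wang, 2004). Müller (2019, 2020) obtained refinements in the latter range by treating the largest terms with extreme value theory. These results concern particular procedures. To our knowledge the best attainable accuracy under (1.1) has not been determined.

We use the following estimate. Let $\hat t$ be the $(r+1)$st largest of the $|X_i|$. Let $\hat p_\pm$ be the proportions of positive and negative values among the $r$ observations with $|X_i|>\hat t$, and let

$$\hat\alpha_r=\big\{r^{-1}\textstyle\sum_{|X_i|>\hat t}\log(|X_i|/\hat t)\big\}^{-1}$$

be Hill's (1975) estimator. Define $G_r$ to have mass $1/n$ at each of the other $n-r$ observations, and tails

$$G_r\{\pm X>x\}=\hat p_\pm(r/n)(x/\hat t)^{-\hat\alpha_r},\qquad x\ge\hat t.$$

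Obtain $\hat G_r$ by spreading each atom uniformly over the interval of radius $n^{-1/2}$ about it. If this construction is undefined or $\hat\alpha_r\le1$, use the empirical distribution. For $U=S$ or $T$, let $\mathscr L_r^*(U_n)$ be the law of $U_n$ when the population is $\hat G_r$.

Resampling with a fitted Pareto tail was proposed by Davidson and Flachaire (2007) for inequality indices, and Peng (2001) used a similar fit to estimate $\mu$. Our contribution is to prove that it has the errors in Table 1.1 when $r$ is of order $n^{2\rho/(2\rho+1)}$, and that no method can improve on them.

TABLE 1.1. *Minimax rates for fixed $\alpha$, with $\varepsilon=n^{-\rho/(2\rho+1)}$.*

| Index | Law of $T_n$ | Index | Law of $S_n$ |
|---|---|---|---|
| $1<\alpha\le2$ | $\varepsilon$ | $1<\alpha\le2$ | $\varepsilon\log n$ |
| $2<\alpha<3$ | $n^{1-\alpha/2}\varepsilon\log n$ | $2<\alpha<4$ | $n^{-(\rho+1-2/\alpha)/(2\rho+1)}$ |
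| $\alpha=3$ | $n^{-1/2}\varepsilon(\log n)^2$ | $\alpha=4$ | $n^{-1/2}(\log n)^{1/2}$ |
| $3<\alpha<6$ | $n^{-1/2-(\rho+1-3/\alpha)/(2\rho+1)}$ | $\alpha>4$ | $n^{-1/2}$ |
| $\alpha=6$ | $n^{-1}(\log n)^{1/2}$ | | |
| $\alpha>6$ | $n^{-1}$ | | |

Take the common case $\rho=1$. At $\alpha=2$ the error for $T_n$ is $n^{-1/3}$, against $1/\log n$ for the limit law. The accuracy $o(n^{-1/2})$, classically associated with a finite third moment, is attainable precisely when $\alpha>7/3$.

Section 2 states the main theorems. Section 3 derives a formula for comparing sampling distributions, from which Sections 4 and 5 obtain the upper and lower bounds. Section 6 treats unknown $\rho$ and confidence bounds.

The table has a simple heuristic explanation. Let $a$ be the scale of $S_n$. The effect of one observation $x$ on a probability concerning $S_n$ or $T_n$ is a smooth function of $x/a$. Centering removes its linear term, and Studentizing allows us to remove its quadratic term. What remains is to estimate a second or third moment truncated at $a$. The empirical distribution supplies the part below $\hat t$ and the fitted tail supplies the rest. Extrapolation from $\hat t$ to $a$ costs a factor $\log n$. When $\alpha<2$ this extra error amounts to a change of scale, which does not affect $T_n$.

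## 2. Optimal rates

Fix $1<\alpha_1<\alpha_2$, $0<\rho_1<\rho_2$ and $A\ge2$. For $\rho\in[\rho_1,\rho_2]$, let $\mathscr D_\rho$ consist of all $F$ satisfying (1.1) with $\alpha\in[\alpha_1,\alpha_2]$ and $C\in[A^{-1},A]$. Positive constants $c,K$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on these five fixed numbers. We take $n$ sufficiently large throughout. Put

$$r_0=n^{2\rho/(2\rho+1)},\qquad \varepsilon=r_0^{-1/2},\qquad t=(n/r_0)^{1/\alpha},$$

$$\ell_k=\min(\log n,|\alpha-k|^{-1}),\qquad a^2=n^{\max(1,2/\alpha)}\ell_2 .$$

Thus $\varepsilon=t^{-\alpha\rho}=n^{-1/2}t^{\alpha/2}$ and $\log t\asymp\log(a/t)\asymp\log n$. For $j=1,2,3$, let $w_j(x)=a^{-1}\min(1,x/a)^{j-1}$ and

$$R_j=n\varepsilon\int_t^\infty w_j(x)\log(ex/t)\,x^{-\alpha}dx+\Big\{n\int_1^tw_j(x)^2x^{1-\alpha}dx\Big\}^{1/2}.\tag{2.1}$$

If $\log z\asymp\log n$, then $\int_1^zx^{k-\alpha-1}dx\asymp z^{(k-\alpha)_+}\ell_k$. An extra factor $\log(ex)$ in the integrand multiplies this order by $\log n$ when $\alpha\le k$, and by $\ell_k$ when $\alpha\ge k$. Hence

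$$R_j\asymp\begin{cases}\varepsilon na^{-\alpha}\ell_j\log n,&\alpha\le j,\\[2pt] n^{1/2}a^{-j}t^{(j-\alpha/2)_+}(\ell_j^2+\ell_{2j}^{1/2}),&\alpha\ge j.\end{cases}\tag{2.2}$$

Define

$$\Delta^S(\alpha,\rho)=R_2,\qquad \Delta^T(\alpha,\rho)=\begin{cases}\varepsilon,&\alpha\le2,\\R_3,&\alpha>2.\end{cases}$$

For fixed $\alpha$ these are the entries of Table 1.1. Write $\|\cdot\|$ for total variation distance and $\mathscr L_F(U_n)$ for the true law of $U_n$.

**THEOREM 2.1.** *Let $\rho\in[\rho_1,\rho_2]$, $F\in\mathscr D_\rho$ and $1\le\lambda\le\log n$. With probability at least $1-Ke^{-\lambda^2}$,*

$$\|\mathscr L^*_r(U_n)-\mathscr L_F(U_n)\|\le K\lambda\,\Delta^U(\alpha,\rho)$$

*for $U=S$ and $U=T$, and for all integers $r\in[r_0/A,Ar_0]$.*

Integration over $\lambda$ shows that the expected error is $O(\Delta^U)$. The constants remain bounded as $\alpha$ passes through 2 and the other critical values.

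The next theorem shows that the rates cannot be improved, even in the weaker Kolmogorov distance and with $\alpha$ almost known.

**THEOREM 2.2.** *Fix $\alpha_0\in(\alpha_1,\alpha_2)$, $\rho\in[\rho_1,\rho_2]$ and $U=S$ or $T$. There is a $c_*>0$ such that, for all large $n$ and every estimator $\hat H$ based on $X_1,\dots,X_n$,*

$$\sup_F P_F\Big\{\sup_z|\hat H(z)-P_F(U_n\le z)|\ge c_*\Delta^U(\alpha_0,\rho)\Big\}\ge\tfrac13 .$$

*The supremum is over $F\in\mathscr D_\rho$ with $|\alpha-\alpha_0|\le1/\log n$.*

We have $T_n=Z(1-Z^2/n)^{-1/2}$, where $Z=S_n/\{\sum(X_i-\mu)^2\}^{1/2}$ and $0/0=0$. This map is strictly increasing, so in both proofs we may work with $Z$ in place of $T_n$.

## 3. A replacement formula

In this section we express the difference between two sampling distributions as the integral of a smooth function against the difference between the populations. No limit law is involved, and this is why our upper bounds are uniform in $\alpha$.

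We first record some orders of magnitude. Let

$$\Lambda_j=n\int_1^\infty w_j(x)x^{-\alpha}dx,\qquad L_j=n\int_1^\infty w_j(x)\{1+|\log(x/a)|\}x^{-\alpha}dx .$$

The integrals evaluated in Section 2, and the relation $\ell_2^{|\alpha-2|}\asymp1$, give

$$\Lambda_2\asymp1,\qquad n^{-1/2}\lesssim R_2\lesssim\varepsilon\log n,\tag{3.1}$$

$$na^{-\alpha}\asymp\Lambda_3\asymp L_3\asymp1/\ell_2,\qquad L_2\lesssim\ell_2\qquad(\alpha\le2),\tag{3.2}$$

$$\Lambda_3R_2+n^{-1}\lesssim R_3\qquad(\alpha\ge2).\tag{3.3}$$

To check (3.3), note that $R_3\asymp\Lambda_3\varepsilon\log n$ for $2\le\alpha\le3$, while $\Lambda_3\asymp n^{-1/2}\ell_3$ for $\alpha\ge3$, and use (2.2). The same calculation shows that the left side of (3.3) is $o(R_3)$ for fixed $\alpha\in(2,6)$.

Put $\eta=(\alpha_1-1)/2$. The orders of $R_j$, $\Lambda_j$ and $L_j$ are unchanged if their integrands are multiplied by $(1+x/a)^\eta$. Fix $\kappa>0$ so small that $\kappa(\alpha_2+1)\le1/5$ and that $n^{2\kappa}\le t\le n^{1/\alpha-2\kappa}$ for all permitted $\alpha,\rho$. Let

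$$I=[n^{1/\alpha-\kappa},n^{1/\alpha}]\quad\text{if }\alpha\le2,\qquad I=[K,n^\kappa]\quad\text{if }\alpha>2 .$$

Call a law $Q$ *regular* if it has mean zero, dominates the measure $c|y|^{-\alpha-1}dy$ on $I$ or on $-I$, and satisfies

$$Q\{|Y|>x\}\le Kx^{-\alpha}(1+x/a)^\eta,\qquad x\ge1.\tag{3.4}$$

Condition (3.4) implies

$$n\int|y|\,w_j(|y|)\,dQ\lesssim\Lambda_j.\tag{3.5}$$

Let $\mathscr G_j$ be the class of $g\in C^4(\mathbb R)$ with $g^{(i)}(0)=0$ for $0\le i<j$ and $|g^{(i)}|\le a^{-i}$ for $1\le i\le4$. Such a function satisfies $|g'(y)|\le w_j(|y|)$.

**LEMMA 3.1.** *Let $Q_0,Q_1$ be regular, and let $E_k$ denote expectation for an $n$-sample $Y_1,\dots,Y_n$ from $Q_k$. Let $\varphi$ be measurable, and suppose that either*

*(i) $Z=a^{-1}\sum Y_i$ and $|\varphi|\le1$, or*

*(ii) $Z=\sum Y_i/(\sum Y_i^2)^{1/2}$ and $|\varphi(z)|\le1+z^2$.*

*Then there is a $g\in K\mathscr G_2$ such that*

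$$E_1\varphi(Z)-E_0\varphi(Z)=n\int g\,d(Q_1-Q_0)+O(n^{-2}).\tag{3.6}$$

The proof combines Lindeberg's method with the classical device of splitting off a smooth component; see Bally and Caramellino (2016) for the latter. Here the component must be assembled from many scales, and it must move the sum without moving the sum of squares.

PROOF. Replace the observations one at a time. The left side of (3.6) becomes $\sum_i\int h_i\,d(Q_1-Q_0)$. Here $h_i(y)$ is the expectation of $\varphi(Z)$ when one observation equals $y$, while $i-1$ have law $Q_1$ and $n-i$ have law $Q_0$. Fix $i$, and let $S,V$ be the sum and the sum of squares of these $n-1$ random observations.

*Step 1: a smooth component.* At least half of the observations have the same law. From them form six disjoint blocks, each of size at least $n/13$. By symmetry we may suppose that their law has its density lower bound on $I$.

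Let $b$ range over the powers of 2 with $[b,2b]\subset I$. Each observation in a block may be assigned type $b$ with probability $cb^{-\alpha}$, in such a way that given this type it is uniform on $[b,2b]$. Within each block, arrange the observations of each type in pairs.

The map $(u,v)\mapsto(u+v,u^2+v^2)$ has nonzero Jacobian off the diagonal. So the image of the uniform law on $[1,2]^2$ dominates a fixed multiple of the uniform law on a rectangle. We may therefore declare each pair *active* with a fixed positive probability, so that an active pair of type $b$ has a sum which is uniform on an interval of length $cb$ and independent of its sum of squares.

Let $\mathscr F$ be generated by the types, the activity indicators, the observations outside active pairs and the sums of squares of the active pairs. Then $V$ is $\mathscr F$-measurable, and

$$S=\tilde S+\xi_1+\dots+\xi_6,\qquad \tilde S=E(S\mid\mathscr F).$$

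Given $\mathscr F$, the $\xi_k$ are independent, and each is a sum of independent centered uniform variables. The conditional variance of $\xi_k$ is $\sigma_k^2=c\sum_bb^2M_{kb}\lesssim V$, where $M_{kb}$ counts the active pairs of type $b$ in block $k$. Put $\sigma=\min_k\sigma_k$.

Binomial tail bounds give $P(M_{kb}<cnb^{-\alpha})\le K\exp(-cnb^{-\alpha})$. Let $1\le x\le n^{\kappa/2}$. If $\alpha>2$, use this bound for all $b$, noting that $n\sum b^{2-\alpha}\asymp a^2$. If $\alpha\le2$, use it for $b\le n^{1/\alpha}/(2x)$, for which

$$n\textstyle\sum b^{2-\alpha}\gtrsim n(n^{1/\alpha}/x)^{2-\alpha}\ell_2\ge a^2/x .$$

In both cases $P(\sigma^2<ca^2/x)\le Ke^{-cx}$. Thus the event $\mathscr E=\{\sigma^2\ge ca^2n^{-\kappa/2}\}\in\mathscr F$ satisfies

$$P(\mathscr E^c)\le K\exp(-cn^{\kappa/2}),\qquad E\{(a/\sigma)^m;\mathscr E\}=O(1)\quad\text{for each fixed }m\ge1.\tag{3.7}$$

*Step 2: moments.* Let $N$ count the observations with $|Y|>a$. By the Cauchy–Schwarz inequality,

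$$|S|V^{-1/2}\le K(a/\sigma)\,\big|a^{-1}\textstyle\sum Y1\{|Y|\le a\}\big|+N^{1/2}.$$

By (3.5), (3.1) and the zero means, both $N$ and the normalized truncated sum have bounded mean and variance. Their summands are independent and bounded, so all their moments are bounded. By (3.7), $SV^{-1/2}1_{\mathscr E}$ has bounded moments of every order. By the conditional Jensen inequality, so does $\tilde SV^{-1/2}1_{\mathscr E}$.

*Step 3: derivatives.* Work conditionally on $\mathscr F$, on the event $\mathscr E$. The density $\psi_k$ of $\xi_k$ is symmetric and log-concave. Hence $\psi_k(0)\le1/\sigma_k$, and $\xi_k/\sigma_k$ has bounded moments. Integration by parts gives

$$\int(1+|u|/\sigma_k)^6\,|d\psi_k(u)|\lesssim1/\sigma_k .$$

The convolution $\psi=\psi_1*\dots*\psi_6$ is in $C^4$ and has compact support. Placing one derivative on each of $l$ factors, we obtain

$$\int(1+|u|V^{-1/2})^6|\psi^{(l)}(u)|\,du\lesssim\sigma^{-l},\qquad0\le l\le4.\tag{3.8}$$

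In case (i) it follows at once that the $j$th derivative in $y$ of $E\{\varphi(Z)\mid\mathscr F\}$ is $O(\sigma^{-j})$, for $j\le4$.

In case (ii) put $W=(V+y^2)^{1/2}$. Then

$$E\{\varphi(Z)\mid\mathscr F\}=\int\varphi(z)\,W\psi(Wz-y-\tilde S)\,dz .$$

Since $|d^mW/dy^m|\lesssim W^{1-m}$, the $j$th derivative in $y$ of $W\psi(Wz-y-\tilde S)$ is bounded by

$$K\sum_{l\le j}W^{1+l-j}(1+|z|)^l\,|\psi^{(l)}(Wz-y-\tilde S)| .$$

Substitute $u=Wz-y-\tilde S$. We have $W\gtrsim\sigma$ and $1+|z|\le(2+|\tilde S|V^{-1/2})(1+|u|V^{-1/2})$. By (3.8), the $j$th derivative of the conditional expectation is at most $K\sigma^{-j}(2+|\tilde S|V^{-1/2})^6$ in absolute value, uniformly in $y$.

In either case, (3.7) and Step 2 show that $h_i^\circ(y)=E\{\varphi(Z);\mathscr E\}$ has $j$th derivative $O(a^{-j})$ for $1\le j\le4$. Also $h_i-h_i^\circ=O(n^{-3})$, because $|\varphi(Z)|\le1+n$. Finally set

$$h=n^{-1}\textstyle\sum_ih_i^\circ,\qquad g(y)=h(y)-h(0)-h'(0)y.\tag{3.9}$$

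Since $Q_0$ and $Q_1$ have the same mean, (3.6) follows. ∎

## 4. Upper bounds

We now estimate the integral in (3.6). The deterministic part of the argument is stated separately, since it will be used again in Section 5.

Let $F\in\mathscr D_\rho$. Put $t_0=c_0t$, where the constant $c_0\le1/4$ is so small that $P(|X|>t_0)\ge2Ar_0/n$. For $1\le\lambda\le\log n$, say that $G$ is *$\lambda$-close* to $F$ if, for some $\delta=O(\lambda\varepsilon)$,

$$|G(x)-F(x)|\lesssim n^{-1/2}(1+|x|)^{-\alpha/2}\log n,\qquad|x|<t_0,\tag{4.1}$$

$$\Big|\int_{-t_0}^{t_0}(x-\mu)^{j-1}\{G(x)-F(x)\}dx\Big|\lesssim\lambda\Big(n^{-1}\int_1^tx^{2j-\alpha-1}dx\Big)^{1/2},\qquad j=1,2,3,\tag{4.2}$$

$$G\{\pm X>x\}=\{p_\pm+O(\lambda\varepsilon)\}\,Cx^{-\alpha}(x/t)^{-\delta},\qquad x\ge t_0.\tag{4.3}$$

Write $\mu_G$ for the mean of $G$, and put

$$B(g)=n\int g(x-\mu)\,d(G-F),\qquad D(g,s)=n\int g\{s(x-\mu_G)\}\,dG-n\int g(x-\mu)\,dF .$$

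**LEMMA 4.1.** *Let $G$ be $\lambda$-close to $F$, let $g\in\mathscr G_j$ with $j=2$ or $3$, and let $\frac12\le s\le2$. Then*

$$B(g)=O(\lambda R_j),\qquad D(g,s)=B(g)+O(|s-1|\Lambda_j+\lambda n^{-1/2}).\tag{4.4}$$

*When $j=3$ and $\alpha\ge2$, the term $\lambda n^{-1/2}$ may be replaced by $\lambda/n$. When $\alpha\le2$ and $|s-1|\lesssim\lambda\varepsilon\log n$, we have also*

$$D(g,s)=\theta\,n\int g(x-\mu)\,dF+O(\lambda\varepsilon L_j+\lambda n^{-1/2}),\qquad\theta=\alpha\log s-\delta\log(a/t).\tag{4.5}$$

PROOF. Since $\delta\log n\to0$, conditions (1.1), (4.1) and (4.3) give

$$|G(x)-F(x)|\lesssim\begin{cases}\lambda\varepsilon(\log n)(1+|x|)^{-\alpha},&|x|\le2t,\\ \lambda\varepsilon\log(e|x|/t_0)\,|x|^{-\alpha}(1+|x|/a)^\eta,&|x|\ge t_0.\end{cases}\tag{4.6}$$

In particular $G$ satisfies (3.4) and (3.5).

Write $B(g)=-n\int g'(x-\mu)\{G(x)-F(x)\}dx$. By (4.6), the range $|x|\ge t_0$ contributes $O(\lambda R_j)$. On $|x|<t_0$ use the expansion

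$$g'(y)=g^{(j)}(0)y^{j-1}/(j-1)!+O(a^{-j-1}|y|^j).$$

The leading term contributes $O(\lambda R_j)$ by (4.2). By (4.1) and the Cauchy–Schwarz inequality, the remainder contributes $O\{(t/a)R_j\log n\}$. This proves the bound for $B(g)$.

The same argument applies to $j=1$ and $g(y)=y/a$. With (2.2) it yields

$$|\mu_G-\mu|\lesssim\lambda aR_1/n\asymp\lambda n^{-1/2}t^{(1-\alpha/2)_+}\ell_2^{1/2}.\tag{4.7}$$

Changing the centering from $\mu$ to $\mu_G$ alters $n\int g(x-\mu)\,dG$ by at most

$$n|\mu_G-\mu|\int w_j(|x|+K)\,dG .$$

The integral is $O(a^{-2})$, so by (4.7) the change is $O(\lambda n^{-1/2})$. If $j=3$, the integral is also $O\{1/(na)\}$, by (3.5) and the inequality $w_3(x)\le xw_2(x)/a$. For $\alpha\ge2$ the right side of (4.7) equals $\lambda a/n$, and the change is then $O(\lambda/n)$. Next,

$$|g(sy)-g(y)|\lesssim|s-1|\,|y|\,w_j(|y|),$$

so rescaling contributes $O(|s-1|\Lambda_j)$. This proves (4.4).

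For (4.5), write $g=g^{\rm in}+g^{\rm out}$, where $g^{\rm in}(y)$ is $g$ evaluated at the point of $[-t,t]$ nearest to $y$. The derivative of $g^{\rm in}$ vanishes outside $[-t,t]$. By (4.6), each of $B(g^{\rm in})$, the effect of rescaling on $g^{\rm in}$, and $\theta n\int g^{\rm in}(x-\mu)\,dF$ is bounded by

$$K\lambda\varepsilon(\log n)\,n\int_1^tw_j(x)x^{-\alpha}dx.\tag{4.8}$$

This is $O(\lambda\varepsilon L_j)$, because $\log(a/x)\asymp\log n$ on $[1,t]$. Recentering again contributes $O(\lambda n^{-1/2})$.

It remains to treat $g^{\rm out}$. Let $Q_0$ be the law of $X-\mu$ under $F$, and $Q_1$ that of $s(X-\mu_G)$ under $G$. For $y\ge t$ we have $y/s+\mu_G=s^{-1}(y+\mu)\{1+O(\lambda\varepsilon)\}$. Moreover $s^\alpha(a/t)^{-\delta}=e^\theta=1+\theta+O(\varepsilon)$. Therefore (4.3) gives

$$Q_1(y,\infty)=(1+\theta)\,Q_0(y,\infty)+O\big[\lambda\varepsilon\{1+|\log(y/a)|\}\,y^{-\alpha}(1+y/a)^\eta\big],\tag{4.9}$$

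and likewise in the lower tail. Integrating against $ng'$ over $|y|\ge t$ completes the proof. ∎

**LEMMA 4.2.** *With probability at least $1-Ke^{-\lambda^2}$, the following hold for all $r\in[r_0/A,Ar_0]$. The law $G_r$ is $\lambda$-close to $F$, with $\delta=\hat\alpha_r-\alpha$. The law $\hat G_r$, centered at its mean and multiplied by any $s\in[\frac12,2]$, is regular.*

PROOF. Let $F_n$ be the empirical distribution function, and let $1\le u\le t$ and $1\le\nu\le2\log n$. Apply Bernstein's inequality to the number of observations beyond $u$ on either side. Then apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number. Outside an event of probability $Ke^{-\nu^2}$,

$$\sup_{|x|\ge u}|F_n(x)-F(x)|\lesssim\nu n^{-1/2}u^{-\alpha/2}.$$

Take $\nu=2\log n$ and dyadic $u$, and use the unconditional inequality for bounded $x$. This gives (4.1) for $F_n$. Taking $\nu=\lambda$ and $u=t_0$ gives

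$$\sup_{|x|\ge t_0}|F_n(x)-F(x)|\lesssim\lambda\varepsilon t^{-\alpha}.\tag{4.10}$$

Let $\tilde X$ be the point of $[-t_0,t_0]$ nearest to $X$. Bernstein's inequality for $(\tilde X-\mu)^j$ gives (4.2) for $F_n$. The linear term in that inequality is negligible because $\lambda=o(r_0^{1/2})$. The $m$th moment of $\log_+(|X|/t_0)$ is at most $Km!\,t^{-\alpha}$, so the same inequality gives

$$\Big|\int\log_+(|x|/t_0)\,d(F_n-F)\Big|\lesssim\lambda\varepsilon t^{-\alpha}.\tag{4.11}$$

The total exceptional probability is at most $Ke^{-\lambda^2}$, and none of these events involves $r$.

By (4.10), $t_0\le\hat t\le Kt$. Hence $G_r=F_n$ on $(-t_0,t_0)$, and (4.1) and (4.2) hold for $G_r$. Also

$$\hat p_\pm r/n=\{p_\pm+O(\lambda\varepsilon)\}\,C\hat t^{-\alpha}.$$

By (4.10) and (4.11),

$$\hat\alpha_r^{-1}=\frac nr\int_{\hat t}^\infty F_n\{|X|>x\}\frac{dx}x=\alpha^{-1}+O(\lambda\varepsilon).$$

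These relations give (4.3) for $x\ge\hat t$, and (4.10) gives it for $t_0\le x<\hat t$.

For regularity only the lower bound on the density remains. Suppose that $p_+\ge\frac12$; the other case is symmetric. If $\alpha\le2$, the fitted density exceeds $cx^{-\alpha-1}$ on $[\hat t,4n^{1/\alpha}]$, which suffices.

If $\alpha>2$, cover $[K,5n^\kappa]$ by consecutive intervals of length $n^{-1/2}$. Each has expected count at least $n^{1/4}$. Outside an event of probability $K\exp(-cn^{1/4})$, each contains at least half its expected count. Then $\hat G_r$ has density at least $cx^{-\alpha-1}$ on $[K,4n^\kappa]$, which suffices after enlarging the left endpoint of $I$. ∎

PROOF OF THEOREM 2.1. Work on the event of Lemma 4.2. Spreading the atoms preserves the mean. By Taylor's formula it changes $D(g,s)$ by $O(a^{-2})=O(n^{-1})$. So the formulae for $D$ in Lemma 4.1 remain valid for $\hat G_r$.

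Let $Q_0$ be $F$ centered at its mean. Let $Q_1$ be $\hat G_r$ centered at its mean and multiplied by $s$. Both laws are regular, and the main term on the right of (3.6) equals $D(g,s)$.

For $S_n$ take $s=1$. Lemma 3.1(i), (4.4) and (3.1) give the bound $K\lambda R_2$.

For $T_n$ we are free to choose $s$, since the statistic is scale invariant. Put

$$q(y)=(1+y^2/a^2)^{1/2}-1 .$$

Then $q\in K\mathscr G_2$, $\ yq'(y)\ge q(y)$ and $n\int q\,dQ_0\asymp1$. Since $D(q,1)=O(\lambda R_2)=o(1)$, there is an $s$ with

$$D(q,s)=0,\qquad|s-1|\lesssim\lambda R_2.\tag{4.12}$$

Let $g$ be given by Lemma 3.1(ii), and put $g_3=g-a^2g''(0)q$. Then $g_3\in K\mathscr G_3$ and $D(g,s)=D(g_3,s)$.

If $\alpha>2$, then (4.4) and (3.3) give

$$|D(g_3,s)|\lesssim\lambda(R_3+R_2\Lambda_3+n^{-1})\lesssim\lambda R_3 .$$

If $\alpha\le2$, apply (4.5) first to $q$. By (4.12) and (3.2), this shows that $|\theta|\lesssim\lambda\varepsilon\ell_2$. Applying it next to $g_3$, we obtain

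$$|D(g_3,s)|\lesssim\lambda\varepsilon\ell_2\Lambda_3+\lambda\varepsilon\lesssim\lambda\varepsilon .$$

In both cases

$$|E_1\varphi(Z)-E_0\varphi(Z)|\lesssim\lambda\Delta^T\qquad\text{whenever }|\varphi(z)|\le1+z^2.\tag{4.13}$$

Indicator functions $\varphi$ give the theorem. ∎

## 5. Lower bounds

In this section we prove Theorem 2.2. We write $\alpha$ for $\alpha_0$ and allow constants to depend on it. When $\alpha<2$ we replace $a$ by $n^{1/\alpha}$, which has the same order. Put $j=2$ for $U=S$ and $j=3$ for $U=T$.

It is easy to find two populations that cannot be told apart. Most of the work lies in showing that their sampling distributions differ by the full amount $\Delta^U$.

*Step 1: two populations.* Let $1-F_0(x)=x^{-\alpha}$ for $x\ge1$, and let $c_1>0$ be small.

If $\alpha<2j$ we change the index beyond $t$, in the spirit of Hall and Welsh (1984). Put $\delta=c_1\varepsilon$ and

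$$1-F_1(x)=x^{-\alpha}\min\{1,(x/t)^{-\delta}\},\qquad x\ge1.\tag{5.1}$$

This law has index $\alpha+\delta$ and scale constant $t^\delta\to1$. Its relative remainder in (1.1) vanishes for $x>t$. For $x\le t$ it is $O\{\delta\log(et/x)\}=O(c_1x^{-(\alpha+\delta)\rho})$. Hence $F_1\in\mathscr D_\rho$. It is also $1$-close to $F_0$.

If $\alpha\ge2j$, let $v$ be $x^j$ minus its projection on the polynomials of degree less than $j$ in $L^2([1,t],F_0)$. Put $v=0$ outside $[1,t]$. Since $F_0$ has $2j-1$ finite moments, the projection has bounded coefficients. Thus

$$|v(x)|\lesssim x^j,\qquad\int x^jv\,dF_0=\|v\|_2^2\asymp\ell_{2j}.$$

Define

$$dF_1=(1+c_1n^{-1/2}v/\|v\|_2)\,dF_0.\tag{5.2}$$

For $1\le x\le t$ we have $n^{-1/2}x^j\le n^{-1/2}x^{\alpha/2}\le x^{-\alpha\rho}$, so again $F_1\in\mathscr D_\rho$.

In both cases the chi-squared divergence of $F_1$ from $F_0$ is at most $c_1^2/n$. For small $c_1$, the laws of the two $n$-samples are therefore within $\frac13$ in total variation. By Le Cam's two-point argument, it suffices to show that the two laws of $U_n$ are at Kolmogorov distance at least $c\Delta^U$.

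*Step 2: reduction to one test function.* Let $Q_0$ be $F_0$ centered. Let $Q_1$ be $F_1$ centered and multiplied by $s$, where $s=1$ unless stated otherwise. These laws are regular.

For $U=S$ take $\varphi=1_{[-1,1]}$ in Lemma 3.1(i). For $U=T$ take $\varphi(z)=z$ in Lemma 3.1(ii). We shall prove that the resulting $g$ satisfies

$$|D(g,s)|\gtrsim\Delta^U.\tag{5.3}$$

For $U=S$ this is plainly enough.

For $U=T$ we use also (4.13), with $\lambda=1$. Its proof applies without change to (5.1), and Step 4 verifies it for (5.2). Write $z$ as its projection on $[-M,M]$ plus a remainder bounded by $z^2/M$. If $d$ is the Kolmogorov distance between the two laws, then (5.3) and (4.13) give

$$c\Delta^T\le2Md+K\Delta^T/M .$$

A large fixed $M$ yields $d\gtrsim\Delta^T$.

*Step 3: the limit of $g$.* In every case below $s\to1$. Consider the sums $S,V$ in the proof of Lemma 3.1. Under both $Q_0$ and $Q_1$ the means are zero, (3.4) holds, and the normalized tails and truncated variances have the same limits. By the classical criteria for triangular arrays, $(S/a,V/a^2)$ converges in law to a pair $(S_\infty,V_\infty)$, uniformly in the replacement index $i$.

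If $\alpha\ge2$, then $V_\infty$ is a constant $\tau^2>0$ and $S_\infty$ is $N(0,\tau^2)$. If $\alpha<2$, then $S_\infty$ and $V_\infty$ are the compensated sum and the sum of squares of a Poisson process on $(0,\infty)$ with intensity $\Pi(dy)=\alpha y^{-\alpha-1}dy$; compare Logan, Mallows, Rice and Shepp (1973).

Step 2 of the proof of Lemma 3.1 supplies uniform integrability. So the function $h$ in (3.9) satisfies $h(az)\to h_\infty(z)$, where

$$h_\infty(z)=P(|S_\infty+z|\le1)\quad(U=S),\qquad h_\infty(z)=E\frac{S_\infty+z}{(V_\infty+z^2)^{1/2}}\quad(U=T).$$

The first four derivatives of $h(a\,\cdot)$ are bounded. Hence $g(a\,\cdot)$ converges locally uniformly, with its first three derivatives, to

$$g_\infty(z)=h_\infty(z)-h_\infty(0)-h_\infty'(0)z .$$

When $\alpha\ge2$ and $U=S$, we have $g_\infty''(0)<0$. When $\alpha\ge2$ and $U=T$, we have $h_\infty(z)=z(\tau^2+z^2)^{-1/2}$, so that

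$$g_\infty''(0)=0,\qquad g_\infty'''(0)\ne0,\qquad-g_\infty'(z)\asymp\min(1,z^2).\tag{5.4}$$

In the latter case $g_3=g-a^2g''(0)q$ has the same limit as $g$.

*Step 4: the case $\alpha\ge2j$.* The laws $F_0$ and $F_1$ have the same first $j-1$ moments and agree outside $[1,t]$. For any $g\in K\mathscr G_2$, Taylor's formula gives

$$D(g,1)=\frac{c_1}{j!}\,n^{1/2}a^{-j}\|v\|_2\,\{a^jg^{(j)}(0)+O(t/a)\}.$$

By (2.2), $n^{1/2}a^{-j}\|v\|_2\asymp R_j$. This verifies (4.13) when $j=3$. It also proves (5.3), because $g_\infty^{(j)}(0)\neq0$.

From now on $F_1$ is given by (5.1), and so

$$B(g)=-n\int_t^\infty g'(x-\mu)\,x^{-\alpha}\{1-(x/t)^{-\delta}\}\,dx.\tag{5.5}$$

*Step 5: the sum, with $\alpha<4$.* Let $2\le\alpha<4$. By (5.5), $|B(q)|\asymp R_2$. Since $R_3+n^{-1/2}=o(R_2)$, formula (4.4) gives

$$D(g,1)=a^2g''(0)B(q)+o(R_2),$$

and (5.3) follows.

Let $\alpha<2$. By (4.5) and dominated convergence,

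$$D(g,1)=-\delta\log(a/t)\Big\{\int g_\infty\,d\Pi+o(1)\Big\}+O(\varepsilon).$$

The integral is the generator of the stable process applied to $h_\infty$ at 0. It therefore equals the derivative of $P(|u^{1/\alpha}S_\infty|\le1)$ at $u=1$. This is negative, since a stable density with $1<\alpha<2$ is everywhere positive. Again (5.3) follows.

*Step 6: Student's statistic, with $2<\alpha<6$.* Choose $s$ by (4.12). By (4.4) and the remark after (3.3),

$$D(g,s)=B(g_3)+o(R_3).$$

Fix $M>1$. By (5.4) and the convergence of third derivatives, $-g_3'(y)\ge cw_3(y)$ on $(0,Ma]$ for large $n$, where $c$ does not depend on $M$. The range $x\le Ma$ in (5.5) therefore contributes at least $cR_3$ to $B(g_3)$. For large $n$ the remaining range contributes at most $KM^{1-\alpha}R_3$ in absolute value. Taking $M$ large proves (5.3).

*Step 7: Student's statistic, with $\alpha=2$.* Again choose $s$ by (4.12). Here $n\int q\,dQ_0\sim na^{-2}\log a$, while (4.4) and (5.5) give

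$$-D(q,1)\le\{\tfrac12+o(1)\}\,\delta na^{-2}\log^2(a/t).$$

Since $yq'(y)\ge q(y)$, it follows that $2\log s\le\{1+o(1)\}\delta\log^2(a/t)/\log a$. Hence

$$\theta\le-\delta\log(a/t)\{\log t/\log a-o(1)\}\le-c\varepsilon\log n .$$

By (5.4) and dominated convergence, $-n\int g_3\,dQ_0\asymp1/\log n$. The remainder in (4.5) for $g_3$ is $o(\varepsilon)$, because $L_3\asymp1/\log n$. Thus $D(g,s)=D(g_3,s)\gtrsim\varepsilon$.

*Step 8: Student's statistic, with $\alpha<2$.* Define $s$ by $s^{\alpha+\delta}=(a/t)^\delta$, so that $\theta=o(\varepsilon)$. Let $\mu_1$ be the mean of $F_1$. For $y\ge2t$,

$$Q_1(y,\infty)=(y+s\mu_1)^{-\alpha}\{(y+s\mu_1)/a\}^{-\delta},\qquad Q_0(y,\infty)=(y+\mu)^{-\alpha},$$

and $s\mu_1-\mu=O(\varepsilon\log n)$. By (4.8), $g^{\rm in}$ contributes $o(\varepsilon)$ to $D(g,s)$. For $g^{\rm out}$ substitute $y=az$ and use (4.9) for domination. We find

$$D(g,s)/\delta\to-\int_0^\infty g_\infty'(z)z^{-\alpha}\log z\,dz=J'(\alpha),$$

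where

$$J(\gamma)=\int_0^\infty g_\infty(z)\,\gamma z^{-\gamma-1}dz,\qquad1<\gamma<2 .$$

It remains to show that $J'(\alpha)\ne0$. Put

$$\nu(\gamma)=\gamma\int_0^\infty(1-e^{-y^2})y^{-\gamma-1}dy=\Gamma(1-\gamma/2),$$

$$m(\gamma)=\gamma\int_0^\infty(1-e^{-y^2})y^{-\gamma}dy=\frac{\gamma\,\Gamma\{(3-\gamma)/2\}}{\gamma-1}.$$

The exponential formula for Poisson processes gives

$$Ee^{-u^2V_\infty}=e^{-\nu(\alpha)u^\alpha},\qquad E(S_\infty e^{-u^2V_\infty})=-m(\alpha)u^{\alpha-1}e^{-\nu(\alpha)u^\alpha}.$$

Using $x^{-1/2}=2\pi^{-1/2}\int_0^\infty e^{-u^2x}du$, we deduce that

$$g_\infty(z)=2\pi^{-1/2}\int_0^\infty\{m(\alpha)u^{\alpha-1}-z\}(1-e^{-u^2z^2})\,e^{-\nu(\alpha)u^\alpha}du .$$

Integrate first in $z$, and then by parts in $u$. With $\zeta(\gamma)=m(\gamma)/\{\gamma\nu(\gamma)\}$, the result is

$$J(\gamma)=2\pi^{-1/2}\gamma\nu(\gamma)\{\zeta(\alpha)-\zeta(\gamma)\}\int_0^\infty u^{\gamma-1}e^{-\nu(\alpha)u^\alpha}du .$$

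Since $\Gamma'/\Gamma$ is increasing, $(\log\zeta)'(\gamma)<-1/(\gamma-1)$. Therefore $J'(\alpha)>0$. This establishes (5.3) in the last case and proves Theorem 2.2. ∎

## 6. Adaptive estimates and confidence bounds

Theorem 2.1 holds simultaneously over a range of $r$, so it applies to data-driven choices. Suppose that $F\in\mathscr D_\rho$ with $\rho_1<\rho<\rho_2$, and that in addition

$$P(|X|>x)=Cx^{-\alpha}\{1+Dx^{-\alpha\rho}+o(x^{-\alpha\rho})\}$$

for a constant $D\ne0$. Theorem 4.2 of Hall and Welsh (1985), applied to $1/|X|$, provides an $\hat r$ such that $\hat r/r_0$ converges in probability to a positive constant. Enlarging $A$ if necessary, we see that $\mathscr L^*_{\hat r}(U_n)$ has error $O_p(\Delta^U)$. Thus their rule, designed for $\alpha$ and $C$, delivers every rate in Table 1.1.

Without the extra expansion we use Lepski's (1990) method. Let $\rho^{(k)}=\rho_1+k/\log n$, for those integers $k\ge0$ with $\rho^{(k)}\le\rho_2$. Let $r^{(k)}$ be the corresponding value of $r_0$, rounded up, and put $\mathscr L_k=\mathscr L^*_{r^{(k)}}(U_n)$. Let $\tilde\alpha$ be the point of $[\alpha_1,\alpha_2]$ nearest to $\hat\alpha_{r^{(0)}}$. Define $\hat k$ to be the largest $k$ such that

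$$\|\mathscr L_k-\mathscr L_i\|\le(\log\log n)\,\Delta^U(\tilde\alpha,\rho^{(i)})\qquad\text{for all }i<k .$$

**THEOREM 6.1.** *Let $U=S$ or $T$. For every $\rho\in[\rho_1,\rho_2]$ and $F\in\mathscr D_\rho$, with probability at least $1-K/\log n$,*

$$\|\mathscr L_{\hat k}-\mathscr L_F(U_n)\|\le K(\log\log n)\,\Delta^U(\alpha,\rho).$$

PROOF. By (2.2), $\Delta^U$ changes by a bounded factor when its arguments change by $O(1/\log n)$. It is also nonincreasing in $\rho$ up to a constant factor.

Let $k_*$ be the largest $k$ with $\rho^{(k)}\le\rho$. Then $F\in\mathscr D_{\rho^{(i)}}$ for all $i\le k_*$. Apply Theorem 2.1 and Lemma 4.2 to each such $i$, with $\lambda^2=2\log\log n$. Outside an event of probability $K/\log n$, we have $|\tilde\alpha-\alpha|\le1/\log n$ and

$$\|\mathscr L_i-\mathscr L_F(U_n)\|\lesssim\lambda\Delta^U(\alpha,\rho^{(i)}),\qquad i\le k_* .$$

Since $\lambda=o(\log\log n)$, the index $k_*$ passes the test, and so $\hat k\ge k_*$. The triangle inequality through $\mathscr L_{k_*}$ gives the result. ∎

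Finally we turn to inference about $\mu$. Let $\hat z_\gamma$ be the $\gamma$-quantile of $\mathscr L_r^*(T_n)$, with $r=\lceil r_0\rceil$. The inequality $T_n\le\hat z_\gamma$ defines a one-sided confidence bound for $\mu$.

**THEOREM 6.2.** *For $\rho\in[\rho_1,\rho_2]$, $F\in\mathscr D_\rho$ and $0<\gamma<1$,*

$$|P_F(T_n\le\hat z_\gamma)-\gamma|\le K(\log n)^{1/2}\Delta^T(\alpha,\rho).$$

PROOF. Take $\lambda^2=2\log n$ in Theorem 2.1, and let $d$ be the resulting error bound. Outside an event of probability $Kn^{-2}$, the value $\hat z_\gamma$ lies between the true quantiles of $T_n$ at levels $\gamma-d$ and $\gamma+d$. Quantiles at levels outside $(0,1)$ are read as $\pm\infty$. On the event $\mathscr E$ in the proof of Lemma 3.1, $T_n$ has a conditional density. By (3.7), its atoms therefore have mass $O(n^{-2})$. The result follows. ∎

The optimality established in this paper concerns estimation of the sampling distribution. We do not claim that the factor $\log\log n$ in Theorem 6.1, or the coverage error in Theorem 6.2, is best possible.

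## REFERENCES

ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

BALLY, V. and CARAMELLINO, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** 2442–2485.

BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9** 2751–2792.

CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.

CORNEA-MADEIRA, A. and DAVIDSON, R. (2015). A parametric bootstrap for heavy-tailed distributions. *Econometric Theory* **31** 449–470.

DAVIDSON, R. and FLACHAIRE, E. (2007). Asymptotic and bootstrap inference for inequality and poverty measures. *J. Econometrics* **141** 141–166.

DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75** 149–172.

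HALL, P. (1988). Rate of convergence in bootstrap approximations. *Ann. Probab.* **16** 1665–1684.

HALL, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.

HALL, P. and JING, B.-Y. (1998). Comparison of bootstrap and asymptotic approximations to the distribution of a heavy-tailed mean. *Statist. Sinica* **8** 887–906.

HALL, P. and LEPAGE, R. (1996). On bootstrap estimation of the distribution of the Studentized mean. *Ann. Inst. Statist. Math.* **48** 403–421.

HALL, P. and WANG, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. *Ann. Probab.* **32** 1419–1437.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

HALL, P. and WELSH, A. H. (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13** 331–341.

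HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

LEDERER, J., SABOURIN, A. and TAHERI, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LOGAN, B. F., MALLOWS, C. L., RICE, S. O. and SHEPP, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

MÜLLER, U. K. (2019). Refining the central limit theorem approximation via extreme value theory. *Statist. Probab. Lett.* **155** 108564.

MÜLLER, U. K. (2020). A more robust t-test. arXiv:2007.07065.

PENG, L. (2001). Estimating the mean of a heavy tailed distribution. *Statist. Probab. Lett.* **52** 255–264.

ROMANO, J. P. and WOLF, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* **50** 55–69.
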